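\documentclass[reqno,oneside]{amsart}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{theorem}{section}

\usepackage{cite}

\title[]{A Short Proof of a Chernoff-type Lower Bound for the Gaussian $\boldsymbol{Q}$-function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A short, self-contained proof is given of the single-exponential lower bound of C\^ot\'e, Psaromiligkos, and Gross for the Gaussian $Q$-function, with the same constant and the same range of validity. We minimize the ratio of the $Q$-function to the exponential, and we bound the minimizer by one moment inequality, which we prove in polar coordinates.
\end{abstract}

\maketitle

\thispagestyle{empty}

\section{Introduction}

The upper tail of the standard normal distribution is described by the Gaussian $Q$-function
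\[ Q(x) = \int_x^\infty \varphi(t)\,dt, \qquad \varphi(t) = \frac{1}{\sqrt{2\pi}}\,e^{-t^2/2}, \qquad x \in \mathbb{R}. \]
A bound on $Q(x)$ of the form $\alpha e^{-\beta x^2}$ is said to be of Chernoff type. Such bounds are easy to raise to powers and to average, which explains their use in error-rate calculations. Chang et al.~\cite{Chang2011} obtained lower bounds of this type, and C\^ot\'e et al.~\cite{Cote2012} found a larger weight $\alpha$ for each order $\beta > 1/2$. In this note, we prove the latter result using only calculus.

The one earlier proof known to us is that of~\cite{Cote2012}. It locates the two roots of a transcendental equation and treats the three resulting intervals separately, two of them by differential inequalities. It also quotes an inequality of Boyd~\cite{Boyd1959} for Mills' ratio $Q/\varphi$, which needs an argument of its own. Ruskai and Werner~\cite{Ruskai1997}, for example, prove that inequality by further differential inequalities and a limit in a parameter, while Gasull and Utzet~\cite{Gasull2014} handle bounds of the same shape by rational approximation and Sturm's theorem.

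We study a ratio where~\cite{Cote2012} studies a difference. It is then enough to examine one point, a minimizer of the ratio, and no cases or differential inequalities arise. The estimate needed at that point is equivalent to Boyd's, but in a form that follows from a single comparison of integrands. The devices behind this comparison are classical: symmetrization and sign matching, as in Chebyshev's integral inequality, and polar coordinates, as in the evaluation of the Gaussian integral. Our last step, the monotonicity of $e^u/u$, appears in~\cite{Cote2012} as that of $we^w$.

The next section contains the statement and the complete proof.

\section{Main Result}

\begin{theorem}[{\cite[Theorem~2.1]{Cote2012}}]\label{Thm:main}
Let $\kappa \geq 1$ and put $c = \pi(\kappa-1)+2$. Then every real $x$ satisfies
\[ Q(x) \geq \frac{e^{1/c}}{2\kappa} \sqrt{\frac{(\kappa-1)\,c}{\pi}} \; e^{-\kappa x^2/2}. \]
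\end{theorem}

\subsection{Proof of Theorem~\ref{Thm:main}}
The right-hand side vanishes for $\kappa = 1$, so we fix $\kappa > 1$. We work with the moments
\[ m_k = m_k(x) = \int_0^\infty t^k e^{-xt-t^2/2}\,dt, \qquad k = 0,1,2. \]
A shift of the variable gives $m_0 = Q(x)/\varphi(x)$. Integrating the $t$-derivatives of $e^{-xt-t^2/2}$ and $t\,e^{-xt-t^2/2}$ over $(0,\infty)$ gives
\begin{equation}\label{EQ:moments}
m_1 = 1 - x m_0, \qquad m_2 = m_0 - x m_1.
\end{equation}

\begin{lemma}\label{Lem:moments}
If $x \geq 0$, then $\pi m_1^2 \leq 2 m_0 m_2$.
\end{lemma}

\begin{proof}
Writing each product as a double integral, we have
\[ 2 m_0 m_2 - \pi m_1^2 = \int_0^\infty \!\! \int_0^\infty (s^2+t^2-\pi st)\, e^{-x(s+t)}\, e^{-(s^2+t^2)/2}\,ds\,dt. \]
With $r = \sqrt{s^2+t^2}$ and $\lambda = \sqrt{1+2/\pi}$, the first factor is
\[ s^2+t^2-\pi st = \frac{\pi}{2}\left( (\lambda r)^2 - (s+t)^2 \right). \]
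Hence $e^{-x(s+t)} \geq e^{-x\lambda r}$ where this factor is positive, and $e^{-x(s+t)} \leq e^{-x\lambda r}$ where it is negative. Replacing $e^{-x(s+t)}$ by $e^{-x\lambda r}$ therefore cannot increase the integrand, and polar coordinates give
\[ 2 m_0 m_2 - \pi m_1^2 \geq \int_0^\infty r^3 e^{-x\lambda r - r^2/2}\,dr \int_0^{\pi/2} (1 - \pi \sin\theta\cos\theta)\,d\theta. \]
The last integral equals $\pi/2 - \pi/2 = 0$.
\end{proof}

We now minimize the ratio $F(x) = Q(x)\,e^{\kappa x^2/2}$. Since
\[ Q(x) \geq \int_{|x|}^{|x|+1} \varphi(t)\,dt \geq \varphi(|x|+1) \]
and $\kappa > 1$, we have $F(x) \to \infty$ as $|x| \to \infty$. Thus $F$ attains its minimum over $\mathbb{R}$ at some point $y$. The equation $F'(y) = 0$ reads
\begin{equation}\label{EQ:critical}
\kappa y\, Q(y) = \varphi(y),
\end{equation}
so $y > 0$ and $\kappa y\, m_0(y) = 1$. Put $u = (\kappa-1)y^2$. At the point $y$, the relations~(\ref{EQ:moments}) become
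\[ m_1 = (\kappa-1)\,y\,m_0, \qquad m_2 = (1-u)\,m_0. \]
Lemma~\ref{Lem:moments} then says that $\pi(\kappa-1)\,u \leq 2(1-u)$, that is, $u \leq 2/c$. The function $e^u/u$ is decreasing on $(0,1]$, and $0 < u \leq 2/c < 1$. Using~(\ref{EQ:critical}) to evaluate $F(y)$, we conclude that, for every real $x$,
\[ F(x)^2 \geq F(y)^2 = \frac{e^{u}}{2\pi\kappa^2 y^2} = \frac{\kappa-1}{2\pi\kappa^2} \cdot \frac{e^u}{u} \geq \frac{\kappa-1}{2\pi\kappa^2} \cdot \frac{c\,e^{2/c}}{2}. \]
Taking square roots proves the theorem. \qed

\begin{remark}
The statement of Lemma~\ref{Lem:moments} is known in other forms. By~(\ref{EQ:moments}), it says that the positive number $\mu = m_1/m_0 = \varphi(x)/Q(x) - x$ satisfies $\pi\mu^2 + 2x\mu \leq 2$. Solving for $\mu$ gives Boyd's inequality~\cite{Boyd1959},
\[ \frac{Q(x)}{\varphi(x)} \geq \frac{\pi}{(\pi-1)x + \sqrt{x^2+2\pi}}, \qquad x \geq 0, \]
so the argument above also proves the result quoted in~\cite{Cote2012}. The lemma can be deduced as well from Koch's monotonicity theorem for ratios of Hermite functions~\cite{Koch2020}, whose proof uses the Ornstein--Uhlenbeck process. Neither result is used in our proof.
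\end{remark}

\end{document}
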